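# When does combining quantiles help? Exact minimax theory for nonlinear heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile combination estimates one conditional quantile from the fits at several levels. Optimal weights are known for linear location-scale models, while nonlinear models have been handled with equal weights and an empirical window. This paper treats the nonlinear problem without a location-scale assumption. We find the exact asymptotic minimax risk for a target quantile curve under any finite set of quadratic smoothness constraints on the quantile curves. One data-driven combination attains it for all such constraints. If all curves share one smoothness bound, then near a location-scale law combining is useless at every level exactly when the error distribution is bi-log-concave. If the curves also vary differentiably with the level, there is always a first-order gain. If the conditional law lies in an unknown smooth family with $r$ parameters, combining enough levels does as well as knowing the family. The variance ratio to single-level estimation, averaged over target levels, is then at most $r/(r+1)$, and this bound is sharp.

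**Keywords:** Quantile regression, heteroscedasticity, Pinsker constant, adaptive estimation

## 1 Introduction

Nonparametric quantile regression usually fits each level separately. Its convergence rates are well understood (Chaudhuri, 1991; Zhao and Yang, 2023). Rates cannot tell us whether the other levels carry useful information about the target, because in regular problems this information affects only the constant in the risk.

Earlier work on using several levels falls into three groups.

(i) Composite losses and weighted quantile averages estimate a central tendency (Zou and Yuan, 2008; Kai et al, 2010; Zhao and Xiao, 2014). For the conditional mean, Young et al (2026) adapt to an unknown conditional error law by another method and are minimax up to a constant factor.

(ii) In linear models, other levels can improve the estimate at a target level (Chen et al, 2017). Kim and Jung derive optimal weights for a linear location-scale model. They leave the nonlinear weights open and report empirical gains from equal weights on a fixed window.

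(iii) Smoothing methods use a shrinking window and improve only a second-order term of the risk (Falk, 1984; Kaplan and Sun, 2017; Fernandes et al, 2021).

These results do not say when a first-order gain exists in a nonlinear model, how large it can be, or whether it survives estimation of the weights. We answer these questions.

- **Optimal weights**: We let the weights depend on both location and frequency. Weights estimated in closed form do as well as the best ones, with no model for the heteroscedasticity (Theorem 2).
- **Exact optimality**: The resulting estimator attains the asymptotic minimax constant among all estimators. It uses neither the smoothness constraints nor the parametric family, if there is one (Theorem 5).
- **Existence and size of the gain**: We give a necessary and sufficient condition for a first-order gain (Theorem 6 and Corollary 7) and a sharp universal efficiency bound (Theorem 8).

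Our tools have a long history. Exact constants originate with Pinsker (1980). Golubev (1991), Efromovich (1996) and Efromovich and Pinsker (1996) developed them for local problems, known one-parameter families and heteroscedastic means. Our weight formula is a local version of the matrix shrinkage of Efron and Morris (1972). Matsuda (2024) used that shrinkage blockwise to obtain an adaptive multivariate Pinsker theorem in a Gaussian sequence model. To our knowledge, the results below are the first exact minimax results on borrowing across quantile levels in nonparametric regression.

Section 2 sets up the problem and Section 3 constructs the estimator. Section 4 proves its optimality. Section 5 determines when combining helps and by how much.

## 2 Overview of quantile combination under heteroscedasticity

We observe $n$ i.i.d. pairs $(x_i,y_i)$, where $x_i$ has density $p$ on $\mathbb T=[0,1)^d$. All functions of $x$ are periodic. Let $F(y|x)$, $f(y|x)$ and $Q_u(x)$ be the conditional distribution function, density and $u$-th quantile, and put $J_x(u)=f(Q_u(x)|x)$.

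Fix a window $U=[\tau_-,\tau_+]\subset(0,1)$ with the target $\tau$ in its interior. We combine fixed levels $\tau_1<\dots<\tau_K$ in $U$, one of which is $\tau$. Write $\mathbf Q=(Q_{\tau_1},\dots,Q_{\tau_K})^\top$, and let $e$ be the coordinate vector with $e^\top\mathbf Q=Q_\tau$. We assume the following for a constant $C_0$.

(A1) $p\ge1/C_0$, and the derivatives of $p$ up to order $d$ are bounded by $C_0$.

(A2) $|F(y|x)-F(y|x')|\le C_0|x-x'|$ for all $y$, and $|Q_u|\le C_0$ for $u\in U$.

(A3) On the strip $Q_{\tau_-}(x)-1/C_0\le y\le Q_{\tau_+}(x)+1/C_0$, we have $f\ge1/C_0$ and $|\partial_x^\alpha\partial_y^jF|\le C_0$ for $|\alpha|\le d$ and $j\le3$.

These are regularity conditions. They impose no model linking different levels and no moments.

Throughout, $\|\cdot\|$ is the $L^2(\mathbb T)$ norm and $\nabla^s$ is the array of all partial derivatives of integer order $s$. Thus $\|\nabla^sg\|^2=\sum_j|2\pi j|^{2s}|g_j|^2$ in terms of Fourier coefficients. We put $r_n=n^{-2s/(2s+d)}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

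The local covariance of the quantile estimators is described by

$$H(x)_{kl}=\frac{\Sigma_{kl}}{p(x)J_x(\tau_k)J_x(\tau_l)},\qquad \Sigma_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l. \tag{1}$$

Under (A1)–(A3), $H$ is Lipschitz and has eigenvalues in $[c,C]$. With $\tau_0=0$, $\tau_{K+1}=1$ and $v_0=v_{K+1}=0$, the Brownian bridge covariance $\Sigma$ satisfies

$$v^\top\Sigma^{-1}v=\sum_{k=0}^K\frac{(v_{k+1}-v_k)^2}{\tau_{k+1}-\tau_k}. \tag{2}$$

Kim and Jung minimize the variance under an unbiasedness constraint. For $B$ of full column rank, the calculation in their Lemma 2 gives

$$\min\{w^\top Hw:B^\top w=\delta\}=\delta^\top(B^\top H^{-1}B)^{-1}\delta. \tag{3}$$

Estimating the constraint can cancel this gain. With only an intercept, their estimated constraints force the combination to equal the sample $\tau$-quantile. Their Theorem 3(ii) therefore cannot hold in general, and we do not use it.

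A general model has no exact constraint, so we charge for bias instead. For positive semidefinite $S$ and positive definite $H$, define

$$\Psi(S,H,\delta)=\min_w\big\{(w-\delta)^\top S(w-\delta)+w^\top Hw\big\}. \tag{4}$$

**Lemma 1.** *(i) The minimum is attained at $w=\delta-(S+H)^{-1}H\delta$, which is bounded uniformly in $S$. Moreover,*

$$\Psi=\delta^\top\{H-H(S+H)^{-1}H\}\delta=\delta^\top S^{1/2}(\mathrm{Id}+S^{1/2}H^{-1}S^{1/2})^{-1}S^{1/2}\delta. \tag{5}$$

*(ii) $\Psi\le\min(\delta^\top S\delta,\delta^\top H\delta)$. The function $\Psi$ is nondecreasing in $S$ and $H$, and multiplying either by $t\ge1$ multiplies $\Psi$ by at most $t$.*

*(iii) If $B$ has full column rank, then $\Psi(BSB^\top,H,e)=\Psi(S,(B^\top H^{-1}B)^{-1},B^\top e)$.*

*Proof.* Differentiation gives the minimizer and the first formula. Boundedness follows from $(S+H)^{-1}\preceq H^{-1}$. For invertible $S$, both matrices in (5) equal $(S^{-1}+H^{-1})^{-1}$, and continuity covers singular $S$. Part (ii) is immediate from (4). For (iii), first minimize with $B^\top w$ fixed and use (3). □

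## 3 Combining quantile regression in nonlinear models

### 3.1 Definition

We use $\lceil n/\log n\rceil$ observations for preliminary estimates of $p$, $Q_{\tau_k}$ and $\lambda_k(x)=p(x)J_x(\tau_k)$. The appendix constructs them so that, with probability $1-O(n^{-3})$,

$$\|\check p-p\|_\infty+\|\check Q_k-Q_{\tau_k}\|_\infty\le Cn^{-1/3}\log n,\qquad\|\check\lambda_k-\lambda_k\|_\infty\le Cn^{-2/9}\log n. \tag{6}$$

Put $\check H_{kl}=\check p\,\Sigma_{kl}/(\check\lambda_k\check\lambda_l)$ and $\phi_j(x)=\exp(2\pi\mathrm i\,j^\top x)$. The remaining $n'$ observations give one-step estimates of the Fourier coefficients of $\mathbf Q$:

$$\hat c_j=\int\check{\mathbf Q}\,\bar\phi_j+\frac1{n'}\sum_iz_i\bar\phi_j(x_i),\qquad z_{ik}=\frac{\tau_k-\mathbb I\{y_i\le\check Q_k(x_i)\}}{\check\lambda_k(x_i)}.$$

Let $\ell=\lceil\log n\rceil$ and $m=\ell^5$. Divide $\mathbb T$ into $\ell^d$ equal cubes $D$. Write $H_D$ and $\check H_D$ for the averages of $H$ and $\check H$ over $D$.

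For $b\in\mathbb Z^d$, band $b$ is the set of frequencies $b+\{0,\dots,m-1\}^d$, and $\Pi_b$ is the projection onto it. The part of the $K$ fitted curves in this band is $Y_b=\sum_{j\in\text{band }b}\hat c_j\phi_j$.

Given weights $w_{bD}\in\mathbb R^K$, let $w_b(x)=w_{bD}$ for $x\in D$. The combined estimator is

$$\hat Q_\tau=\operatorname{Re}\ m^{-d}\sum_b\Pi_b(w_b^\top Y_b), \tag{7}$$

truncated to $[-n,n]$. This form can take the broad shape of the curve from the target level and borrow its fine detail from other levels.

For a family of functions $\mu=(\mu_b)$, put $\|\mu\|_*^2=m^{-d}\sum_b\|\mu_b\|^2$. Each frequency lies in $m^d$ bands, so $g\mapsto\Pi g=(\Pi_bg)$ is an isometry. Formula (7) applies its adjoint. Hence, before truncation, every real $g$ satisfies

$$\|\hat Q_\tau-g\|^2\le m^{-d}\sum_b\|w_b^\top Y_b-\Pi_bg\|^2. \tag{8}$$

### 3.2 Estimation of weights

Let $\nu=m^d/(n'\ell^d)$, and define

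$$S_{bD}(\mu)=\frac1\nu\operatorname{Re}\int_D\mu_b\mu_b^*,\qquad\mathcal O_n(\mu)=\frac1{n'\ell^d}\sum_{b,D}\Psi\big(S_{bD}(\mu),H_D,e\big).$$

Then $\mathcal O_n(\Pi\mathbf Q)$ adds up squared bias and variance when the best weights are used in every band and cube. These weights are bounded by Lemma 1(i), so Minkowski's inequality gives

$$|\mathcal O_n(\mu)^{1/2}-\mathcal O_n(\mu')^{1/2}|\le C\|\mu-\mu'\|_*. \tag{9}$$

The matrix $\hat M_{bD}=S_{bD}(Y)$ estimates $S_{bD}(\Pi\mathbf Q)+H_D$. We therefore take

$$\hat w_{bD}=\begin{cases}e-\hat M_{bD}^{-1}\check H_De,&\text{if }|b|\le n^{1/d}\text{ and }e^\top\hat M_{bD}e>(1+1/\ell)\,e^\top\check H_De,\\0,&\text{otherwise.}\end{cases} \tag{10}$$

From now on $\hat Q_\tau$ uses these weights. We set it to zero if any ingredient is undefined.

**Theorem 2.** *Fix $s\ge1$ and $R>0$. Uniformly over laws satisfying (A1)–(A3) and $\|\nabla^sQ_\tau\|\le R$,*

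$$\mathbb E\|\hat Q_\tau-Q_\tau\|^2\le\mathcal O_n(\Pi\mathbf Q)+o(r_n),\qquad\mathcal O_n(\Pi\mathbf Q)=O(r_n).$$

*Proof.* Because of the truncation, events of probability $O(n^{-3})$ contribute $O(1/n)$ to the risk. We condition on a preliminary sample satisfying (6).

*Mean.* The mean of $\hat c_j$ is the Fourier coefficient of $\bar{\mathbf Q}$, where

$$\bar Q_k=\check Q_k+p\,\{\tau_k-F(\check Q_k|x)\}/\check\lambda_k.$$

By Taylor's formula and (6), uniformly in $x$,

$$\bar Q_k-Q_{\tau_k}=(\check Q_k-Q_{\tau_k})(1-\lambda_k/\check\lambda_k)+O(|\check Q_k-Q_{\tau_k}|^2)=o(n^{-1/2}). \tag{11}$$

*Noise.* Fix $b$ and $D$, and write $Y_b=\mu+\xi$ with $\mu=\Pi_b\bar{\mathbf Q}$. Use the real inner product $\langle g,g'\rangle=\nu^{-1}\operatorname{Re}\int_Dg\bar g'$. Let $S$, $\Xi$ and $\hat M$ be the Gram matrices of the components of $\mu$, $\xi$ and $Y_b$. Put $\eta=\ell^{-3/2}$.

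The noise $\xi$ is the centered average of $z_i\sum_{j\in\text{band }b}\phi_j(\cdot-x_i)$. The squared modulus of this trigonometric sum is $m^d$ times the Fejér kernel. Also $p(x)\mathbb E(zz^\top|x)=H(x)+O(n^{-1/5})$, and $H$ is Lipschitz. Centering changes $\mathbb E\,\Xi$ by at most $C\|\bar{\mathbf Q}-\check{\mathbf Q}\|^2/(n\nu)$. It follows that $\mathbb E\,\Xi=H_D+O(\eta)$.

We use the following inequality of Talagrand (1996a). Let $Z=\|\sum X_i\|$ for independent centered Hilbert-valued variables with $\|X_i\|\le a$. Let $\sigma^2=\sup_{\|g\|=1}\sum\operatorname{Var}\langle X_i,g\rangle$. Then, with probability at least $1-C\exp(-t)$,

$$|Z-\mathbb EZ|\le C\big\{\sqrt{(\sigma^2+a\,\mathbb EZ)t}+at\big\}.$$

For $v^\top\xi$ with $v$ fixed, $a\le C(\ell^d/n)^{1/2}$. Since $\Pi_b$ is a contraction, $\sigma^2\le C/(n\nu)\le C\ell^{-4}$. Thus $\operatorname{Var}Z=O(\ell^{-4})$, and $t=C\log n$ gives $Z^2=\mathbb EZ^2+O(\eta)$. Polarization then controls $\Xi$.

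We also apply the inequality to the projection of each $\xi_k$ onto the span of the components of $\mu$. This projection has $\mathbb EZ^2\le K\sigma^2$. A union bound shows that, with probability $1-O(n^{-3})$, for all $D$, all $|b|\le n^{1/d}$ and all $v,v'$,

$$\Xi=H_D+O(\eta),\qquad|\langle v^\top\mu,v'^\top\xi\rangle|\le C\eta\,(v^\top Sv)^{1/2}|v'|. \tag{12}$$

With $M=S+H_D$, this implies $(1-C\eta)M\preceq\hat M\preceq(1+C\eta)M$. By (6), $\check H_D=H_D+O(\eta)$ as well.

*Loss in one band and cube.* This loss is the squared norm of $\hat w^\top Y_b-e^\top\mu$. If the threshold in (10) is not exceeded, it equals $e^\top Se$, and $e^\top Se\le C/\ell$.

If the threshold is exceeded, then $e^\top Se\ge c/\ell$. The vector $v=\hat w-e=-\hat M^{-1}\check H_De$ satisfies $v^\top Mv\le C$. Expanding the squared norm of $v^\top Y_b+e^\top\xi$ and using (12), the loss is

$$v^\top\hat Mv+2v^\top\check H_De+e^\top H_De+O(\eta)=e^\top H_De-e^\top\check H_D\hat M^{-1}\check H_De+O(\eta).$$

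By (5), this is $\Psi(S,H_D,e)+O(\eta)$. In both cases the loss is at most

$$\Psi(S,H_D,e)+C\min(e^\top Se,1/\ell).$$

*Summation.* For $1/\ell\le t\le C$, put $T=(n/t)^{1/(2s+d)}$. Bands with $|b|>2T$ contain only frequencies with $|j|>T$. Splitting the sum there and using (11),

$$\frac1{n'\ell^d}\sum_{b,D}\min\{e^\top S_{bD}(\Pi\bar{\mathbf Q})e,\,t\}\le C\Big(\frac{tT^d}n+T^{-2s}+\frac1n\Big)\le Ct^{2s/(2s+d)}r_n.$$

Taking $t=1/\ell$ shows that the excess losses sum to $o(r_n)$. Taking $t=C$ shows that $\mathcal O_n(\Pi\bar{\mathbf Q})=O(r_n)$. The bands with $|b|>n^{1/d}$ contribute $O(n^{-2s/d}+n^{-1})=o(r_n)$. Now apply (8) with $g=e^\top\bar{\mathbf Q}$, and replace $\bar{\mathbf Q}$ by $\mathbf Q$ using (9) and (11). □

## 4 Minimax optimality

### 4.1 Models and the minimax constant

The constant depends on the noise level, so we localize around a central law $P_0$, as in Golubev (1991). We write $Q^0$, $J^0$ and $H_0$ for its characteristics.

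(A4) The functions $p$ and $Q_u^0(x)$ are infinitely differentiable in $(u,x)\in(0,1)\times\mathbb T$, with $\partial_uQ_u^0>0$. The law $P_0$ satisfies (A1)–(A3) with $C_0/2$ in place of $C_0$. The integer $s$ exceeds $3d/2$.

A *constraint set* $\mathcal A$ is a finite set of continuous, positive semidefinite matrix functions on $\mathbb T$ whose sum is positive definite. A vector function $\vartheta$ *obeys* $\mathcal A$ if $\|A^{1/2}\nabla^s\vartheta\|\le1$ for all $A\in\mathcal A$. If such functions tend to zero uniformly, compact Sobolev embedding shows that they tend to zero in $C^d$ and in the Sobolev norm of order $s-1$.

Define

$$\mathcal R(H,\delta,\mathcal A)=\sup_S\int_{\mathbb R^d}\!\int_{\mathbb T}\Psi\big(S(x,\omega),H(x),\delta(x)\big)\,dx\,d\omega, \tag{13}$$

where $S$ ranges over measurable positive semidefinite matrix functions with

$$\iint|2\pi\omega|^{2s}\operatorname{tr}\{A(x)S(x,\omega)\}\,dx\,d\omega\le1\quad\text{for all }A\in\mathcal A. \tag{14}$$

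Let $\mathcal P_n$ consist of the laws with design density $p$ that satisfy (A1)–(A3) and have $Q$ and $J$ within $1/\log n$ of $Q^0$ and $J^0$ on $U\times\mathbb T$. Put $\Delta_u=Q_u-Q_u^0$. We consider three models.

- **Model I (general constraints):** the laws in $\mathcal P_n$ for which $\mathbf Q-\mathbf Q^0$ obeys $\mathcal A$.
- **Model II (one bound for all levels):** the laws in $\mathcal P_n$ with $\|\nabla^s\Delta_u\|\le R$ for every $u\in U$.
- **Model III (a parametric family):** the design density is $p$, and $y$ given $x$ has density $f_{\theta_0(x)+\vartheta(x)}$. Here $\theta_0$ is smooth, $\vartheta$ obeys $\mathcal A$, and $\|\vartheta\|_\infty\le1/\log n$.

In Model III, $\theta$ ranges over an open subset of $\mathbb R^r$. We assume that $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2$, with positive definite Fisher information $I(\theta)$. We also assume that the quantile function $q(u;\theta)$ is smooth with $\partial_uq>0$. The nonlinear model $y=g(x)+h(x)\epsilon$ is the case $\theta=(g,h)$.

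For any model, define the normalized risks

$$\rho_n=r_n^{-1}\inf_T\sup_P\mathbb E\|T-Q_\tau\|^2,\qquad\hat\rho_n=r_n^{-1}\sup_P\mathbb E\|\hat Q_\tau-Q_\tau\|^2.$$

The estimator $T$ may use $P_0$, $s$, the constraints and the family. The estimator $\hat Q_\tau$ uses none of them.

### 4.2 Upper and lower bounds

**Lemma 3.** *Assume (A4), and let $B$ be a continuous $K\times r$ matrix function of rank $r$. Consider laws satisfying (A1)–(A3) with $H\to H_0$ uniformly. Suppose that $\|\nabla^s(\mathbf Q-\mathbf Q^0)-B\nabla^s\vartheta\|\to0$, where $\vartheta=\vartheta_n$ obeys $\mathcal A$. Then*

$$\limsup r_n^{-1}\mathbb E\|\hat Q_\tau-Q_\tau\|^2\le\mathcal R\big((B^\top H_0^{-1}B)^{-1},B^\top e,\mathcal A\big).$$

*Proof.* By Theorem 2, it suffices to bound $\mathcal O_n(\Pi\mathbf Q)$. Let $\Lambda=n'^{1/(2s+d)}$, so that $\Lambda^d/n'=\Lambda^{-2s}\sim r_n$. Fix $\varepsilon>0$. By Lemma 1(ii), the bands with $|b|<\varepsilon\Lambda$ contribute at most $C\varepsilon^dr_n$. In the rest of the proof we set all families to zero on these bands.

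We need two facts. First, for any continuous matrix function $G$,

$$\|\Pi(Gg)-G\,\Pi g\|_*\le o(1)\|g\|.$$

If $G=\phi_j$, only frequencies in the symmetric difference of a band and its translate contribute. Each frequency lies in $O(m^{d-1})$ such sets, which proves the bound. Uniform approximation by trigonometric polynomials gives the general case.

Second, let $\mathsf D$ multiply the $b$-th member of a family by the array $(2\pi\mathrm ib)^{\otimes s}$, whose norm is $|2\pi b|^s$. Since $m/\Lambda\to0$, Parseval's identity gives

$$\|\Pi\nabla^sg-\mathsf D\,\Pi g\|_*\le o(1)\|\nabla^sg\|.$$

The operator $\mathsf D$ commutes with multiplication by matrix functions, and $\|\nabla^s\vartheta\|\le C$. The two facts therefore yield

$$\|\mathsf D\{\Pi(\mathbf Q-\mathbf Q^0)-B\,\Pi\vartheta\}\|_*\to0,\qquad\|A^{1/2}\mathsf D\,\Pi\vartheta\|_*\le1+o(1). \tag{15}$$

As $\mathbf Q^0$ is smooth, it follows that $\|\Pi\mathbf Q-B\,\Pi\vartheta\|_*=o(\Lambda^{-s})$. Also $\|\Pi\vartheta\|_*=O(\Lambda^{-s})$.

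Set $S_n(x,\omega)=S_{bD}(\Pi\vartheta)$ for $x\in D$ and $\Lambda\omega\in b+[0,1)^d$. The oscillations of $A$, $B$ and $H_0$ on a cube tend to zero. Hence the second part of (15) says that $S_n$ satisfies (14) with right side $1+o(1)$. By (9) and Lemma 1(ii), the retained bands contribute at most

$$r_n\Big\{\iint\Psi(BS_nB^\top,H_0,e)\,dx\,d\omega+o(1)\Big\}.$$

Apply Lemma 1(ii) and (iii), and let $\varepsilon\to0$. □

**Lemma 4.** *Let $s>3d/2$, and let $f(y|x,t)$ be conditional densities for $t$ near $0\in\mathbb R^r$. Suppose that $\sqrt f\in L^2(dy)$ and the $\tau$-quantile are differentiable in $t$, and that they and their derivatives are continuous in $(x,t)$. At $t=0$, let $I(x)\succ0$ be the Fisher information and $\delta(x)$ the gradient of the quantile.*

*Over the laws $p(x)f(y|x,\vartheta(x))$, with $\vartheta$ obeying $\mathcal A$ and $\|\vartheta\|_\infty\le(\log n)^{-2}$,*

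$$\liminf\rho_n\ge\mathcal R\big((pI)^{-1},\delta,\mathcal A\big).$$

*Proof.* In (13), we may restrict $S$ to dyadic step functions with bounded support away from $\omega=0$ that satisfy (14) strictly. Indeed, truncate a feasible $S$, shrink it slightly and average it over small dyadic boxes. Monotone and dominated convergence show that the supremum is unchanged. Fix such an $S$ and $\eta>0$, and put $\Lambda=n^{1/(2s+d)}$.

Divide $\mathbb T$ into dyadic cubes $E$ of fixed side $1/L$. Take $L$ so large that, on each cube, $S(\cdot,\omega)$ is constant and $\delta$ and $pI$ oscillate by at most $\eta$. Let $0\le\chi_E\le1$ be smooth, supported inside $E$, and equal to one outside a fraction $\eta$ of $E$. The functions

$$\varphi_{Ej}=L^{d/2}\,\mathbb I_E\,\{\cos(2\pi j^\top x)+\sin(2\pi j^\top x)\},\qquad j\in L\mathbb Z^d,$$

are orthonormal. Consider the prior

$$\vartheta=n^{-1/2}\sum_{E,j}\chi_E\,\varphi_{Ej}\,S(E,j/\Lambda)^{1/2}\zeta_{Ej}.$$

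The coordinates of the $\zeta_{Ej}$ are independent with mean zero and variance one. Their common density is smooth and compactly supported, with Fisher information at most $1+\eta$.

We first check that the prior concentrates on the stated class. We always have $\|\vartheta\|_\infty\le C\Lambda^{d/2-s}$. By the Leibniz rule and the Riemann–Lebesgue lemma,

$$\mathbb E\|A^{1/2}\nabla^s\vartheta\|^2\to\iint\sum_E\chi_E^2\,|2\pi\omega|^{2s}\operatorname{tr}(AS)<1.$$

The map $\zeta\mapsto\|A^{1/2}\nabla^s\vartheta\|$ is convex, with Lipschitz constant $C\Lambda^s/\sqrt n=C\Lambda^{-d/2}$. A convex $a$-Lipschitz function of independent bounded variables exceeds its mean by $t$ with probability at most $C\exp(-ct^2/a^2)$ (Talagrand, 1996b). So the constraints fail with probability at most $C\exp(-c\Lambda^d)$. Estimators may be clipped to a fixed bounded interval, and this event is then negligible.

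By Bessel's inequality, the loss is at least the sum of the squared errors for the coefficients $\psi_{Ej}=\int Q_\tau\varphi_{Ej}$. We apply the van Trees inequality (Gill and Levit, 1995; Gassiat and Stoltz, 2024) in $\zeta_{Ej}$, with the other coordinates fixed. It bounds the Bayes risk below by

$$(\mathbb E\nabla\psi_{Ej})^\top(I_{\rm prior}+\mathbb EI_{\rm data})^{-1}\,\mathbb E\nabla\psi_{Ej}.$$

For large $n$ and any $x\in E$, with $S=S(E,j/\Lambda)$,

$$\nabla\psi_{Ej}=n^{-1/2}S^{1/2}\{\delta(x)+O(\eta)\},\qquad I_{\rm data}=S^{1/2}\{p(x)I(x)+O(\eta)\}S^{1/2}.$$

By (5), the bound is at least $n^{-1}\{\Psi(S,(pI)^{-1}(x),\delta(x))-C\eta\}$. Sum over the pairs $(E,j)$ with $S\ne0$. The points $j/\Lambda$ have density $(\Lambda/L)^d$, so the total is at least $r_n\{\iint\Psi-C\eta-o(1)\}$. Let $\eta\to0$ and take the supremum over $S$. □

### 4.3 The exact minimax risk

**Theorem 5.** *Suppose (A4) holds.*

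*(i) In Model I, both $\rho_n$ and $\hat\rho_n$ converge to $\mathcal R(H_0,e,\mathcal A)$.*

*(ii) In Model II, $\rho_n$ converges to a constant $\mathcal R_U$. It is the limit of $\mathcal R_K=\mathcal R(H_0,e,\{e_ke_k^\top/R^2\}_{k\le K})$ over grids that contain $\tau_-,\tau,\tau_+$ and have mesh tending to zero. Here the $e_k$ are the coordinate vectors.*

*(iii) In Model III, $\rho_n\to\mathcal R\big((pI(\theta_0))^{-1},\ \partial_\theta q(\tau;\theta_0),\ \mathcal A\big)$.*

*In (ii) and (iii), for every $\eta>0$, every sufficiently fine grid gives*

$$\limsup\hat\rho_n\le(1+\eta)\lim\rho_n.$$

*In (iii), fineness refers to the partition of all of $(0,1)$, and $U$ is taken to contain the grid.*

*Proof.* (i) The upper bound is Lemma 3 with $B=\mathrm{Id}$, applied along arbitrary sequences of laws in the model.

For the lower bound, choose $h_k\in C_c^\infty(0,1)$ with $h_k(\tau_l)=\mathbb I(k=l)$. Consider the quantile functions

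$$Q_u^0(x)+\sum_kt_ka_k(u,x),\qquad a_k(u,x)=\frac{J_x^0(\tau_k)h_k(u)}{J_x^0(u)}. \tag{16}$$

They are increasing in $u$ for small $t$. The corresponding distribution function differs from that of $P_0$ by a smooth, compactly supported function that vanishes at $t=0$. Substitute $t=\vartheta(x)$ as in Lemma 4. Then $\mathbf Q-\mathbf Q^0=\vartheta$, and the law belongs to $\mathcal P_n$ for large $n$ because $\vartheta\to0$ in $C^d$.

Differentiating $F(Q_u|x)=u$ in $t$ and then in $u$ shows that the score at $y=Q_u$ is

$$-\partial_u\{J_x(u)\,\partial_tQ_u(x)\}. \tag{17}$$

Hence $I(x)_{kl}=J_x^0(\tau_k)J_x^0(\tau_l)\int h_k'h_l'$. Let the $h_k$ approach the piecewise linear hat functions of the grid, with derivatives converging in $L^2$. By (2), $pI\to H_0^{-1}$ uniformly. Lemmas 4 and 1(ii) give the lower bound.

(ii) Model II is contained in Model I with constraints $e_ke_k^\top/R^2$, so $\limsup\hat\rho_n\le\mathcal R_K$.

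For a fine grid and $h_k$ close to the hat functions, $\sum_k\sup_x|a_k(u,x)|\le1+\eta$ for all $u\in U$. In (16), the Leibniz rule then gives

$$\sup_{u\in U}\|\nabla^s\Delta_u\|\le(1+\eta)\max_k\|\nabla^s\vartheta_k\|+o(1).$$

Thus the submodel with radius $R/(1+2\eta)$ eventually lies in Model II. The argument for (i) and Lemma 1(ii) give $\liminf\rho_n\ge(1+2\eta)^{-2}\mathcal R_K$. As $\eta$ is arbitrary, all claims about Model II follow.

(iii) Lemma 4 gives the lower bound. For the upper bound, fix a grid. Conditions (A1)–(A3) hold with a common constant, since $\vartheta\to0$ in $C^d$ and locally bounded information makes $F$ Lipschitz in $\theta$.

Let $B(x)$ have rows $\partial_\theta q(\tau_k;\theta_0(x))^\top$. We claim that $\nabla^s(\mathbf Q-\mathbf Q^0)=B\nabla^s\vartheta+o(1)$ in $L^2$. In the chain rule, each remaining term contains either a factor tending uniformly to zero or a product of lower derivatives of $\vartheta$ of total order at most $s$. The products tend to zero by Hölder's inequality and the Gagliardo–Nirenberg inequality

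$$\|\nabla^j\vartheta\|_{L^{2s/j}}\le C\|\vartheta\|_\infty^{1-j/s}\|\nabla^s\vartheta\|^{j/s},\qquad0<j<s.$$

By (2) and (17), $B^\top H_0^{-1}B/p$ is the Gram matrix of the scores after averaging them over the grid intervals in $u$. The scores depend continuously on $x$ in $L^2(0,1)$, because they are pointwise continuous and have continuous norms. They therefore form a compact set. As the mesh tends to zero, $B^\top H_0^{-1}B\to pI(\theta_0)$ uniformly. In particular, $B$ has rank $r$ on fine grids. Lemmas 3 and 1(ii) complete the proof. □

## 5 The gain from combining quantiles

### 5.1 A necessary and sufficient condition

Given $v,R>0$, put $\gamma(\omega)=(|\omega|/\omega_0)^s$, where $\omega_0$ solves

$$v\int|2\pi\omega|^{2s}(1/\gamma-1)_+\,d\omega=R^2. \tag{18}$$

Pinsker's constant is

$$\mathsf P(v,R)=v\int(1-\gamma)_+\,d\omega=c_{s,d}\,R^{2d/(2s+d)}\,v^{2s/(2s+d)},$$

where $c_{s,d}$ depends only on $s$ and $d$.

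**Theorem 6.** *Let $H\succ0$ and $\delta\ne0$ be continuous, and suppose that $\delta\delta^\top/R^2\in\mathcal A$. Put $\sigma^2=\delta^\top H\delta$, $a=H\delta/\sigma^2$ and $v=\int\sigma^2dx$. Then $\mathcal R(H,\delta,\mathcal A)\le\mathsf P(v,R)$. Equality holds if and only if*

$$R^2\int\sigma^2\,a^\top Aa\,dx\le v\qquad\text{for every }A\in\mathcal A. \tag{19}$$

*Proof.* Use $w=(1-\gamma)_+\delta$ in (4). For every feasible $S$,

$$\iint\Psi\le R^2(2\pi\omega_0)^{-2s}+v\int(1-\gamma)_+^2. \tag{20}$$

By (18), the first term equals $v\int\gamma(1-\gamma)_+$. The right side is therefore $\mathsf P(v,R)$.

Suppose (19) holds. Then $S=(1/\gamma-1)_+\sigma^2aa^\top$ is feasible by (18). Formula (5) gives $\Psi=(1-\gamma)_+\sigma^2$, which proves equality.

Suppose instead that (19) fails for some $A$. For small $t>0$, define

$$A_t=(1-t)\delta\delta^\top+tR^2A,\qquad\delta_t=\frac{A_ta}{\sqrt{a^\top A_ta}}.$$

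Then $\delta_t=\delta+O(t)$, and $\delta_t\delta_t^\top\preceq A_t$ by the Cauchy–Schwarz inequality. Take

$$w=\delta-\gamma\delta_t\quad\text{if }\gamma\le1,\qquad w=(1-\gamma\sqrt{1-t})_+\delta\quad\text{if }\gamma>1.$$

In both cases $(w-\delta)(w-\delta)^\top\preceq\gamma^2A_t$. The integrated bias term is thus still at most the first term of (20).

The region $\gamma>1$ contributes $O(t^2)$ to the variance term. On $\gamma\le1$, the identity $\delta^\top H\delta_t=\sigma^2\sqrt{a^\top A_ta}$ gives

$$w^\top Hw=(1-\gamma)^2\sigma^2-t\gamma(1-\gamma)\sigma^2(R^2a^\top Aa-1)+O(t^2).$$

The integral of the term linear in $t$ is negative because (19) fails. The bound is therefore strictly below $\mathsf P(v,R)$ for small $t$. □

With $K=1$, Theorems 5 and 6 give the *single-level constant*

$$\mathsf P(v_1,R),\qquad v_1=\int\frac{\tau(1-\tau)}{p(x)J_x^0(\tau)^2}\,dx.$$

It is the exact minimax constant when only the target curve is constrained. Adding levels can only decrease $\Psi$. By Theorem 2 and the proof of Lemma 3, the combined estimator retains this guarantee even if the other curves satisfy only (A1)–(A3).

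**Corollary 7.** *Suppose (A4) holds.*

*(i) Let $P_0$ be a location-scale law $y=g(x)+h(x)\epsilon$, and put $J(u)=f_\epsilon(F_\epsilon^{-1}(u))$. In Model II, $\mathcal R_U=\mathsf P(v_1,R)$ if and only if, for all $u\in U$,*

$$\frac{J(u)}u\ge\frac{J(\tau)}\tau\ \text{ when }u<\tau,\qquad\frac{J(u)}{1-u}\ge\frac{J(\tau)}{1-\tau}\ \text{ when }u>\tau. \tag{21}$$

*This holds for every target in the window if and only if $\log F_\epsilon$ and $\log(1-F_\epsilon)$ are concave on $F_\epsilon^{-1}(U)$.*

*(ii) Let $P_0$ be arbitrary. Add to Model II the condition*

$$\|\nabla^s(\Delta_{\tau-t}-2\Delta_\tau+\Delta_{\tau+t})\|\le\varrho(t)\quad\text{whenever }t>0\text{ and }\tau\pm t\in U,$$

*where $0<\varrho(t)=o(t)$ as $t\to0$. For every sufficiently small fixed $t$, combining the three levels $\tau-t,\tau,\tau+t$ gives $\limsup\hat\rho_n<\mathsf P(v_1,R)$.*

*Proof.* For $\delta=e$, the coordinate of $a$ at level $u$ is

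$$a(u,x)=\frac{\min(u,\tau)-u\tau}{\tau(1-\tau)}\cdot\frac{J_x^0(\tau)}{J_x^0(u)}.$$

(i) Here $a$ does not depend on $x$. Condition (19) for the constraint at level $u$ reads $a(u)\le1$, which is (21). If it holds on $U$, every $\mathcal R_K$ equals $\mathsf P(v_1,R)$. If it fails at $u$, the larger model that constrains only $u$ and $\tau$ already has a smaller constant. Finally, (21) holds for all targets exactly when $f_\epsilon/F_\epsilon$ is nonincreasing and $f_\epsilon/(1-F_\epsilon)$ is nondecreasing.

(ii) The derivative of $a(\cdot,x)$ jumps by $-1/\{\tau(1-\tau)\}$ at $\tau$. Its second difference is therefore $-t/\{\tau(1-\tau)\}+O(t^2)$, uniformly in $x$. The added constraint corresponds to $A=(1,-2,1)^\top(1,-2,1)/\varrho(t)^2$. Since $t/\varrho(t)\to\infty$, condition (19) fails for small $t$. Apply Theorems 5(i) and 6. □

The shape condition in (i) is the bi-log-concavity of Dümbgen et al (2017). It holds for normal and exponential errors. For Student errors $J(u)/u\to0$, so there is a gain at any target once the window is wide enough.

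Part (ii) applies, for example, when $\|\nabla^s\partial_u^2\Delta_u\|$ has any fixed bound. A window of fixed width then gives a first-order gain for every central law. Both models allow all levels in $U$ to shift together. The set of possible target curves is thus the same as for $K=1$, and the gain comes entirely from the other levels.

### 5.2 A universal bound on relative efficiency

Consider Model III with $\delta=\partial_\theta q(\tau;\theta_0)\ne0$ and $\delta\delta^\top/R^2\in\mathcal A$. This constraint bounds $\|\nabla^s\Delta_\tau\|$ by $R+o(1)$. By Theorem 6, the minimax constant is at most $\mathsf P(v_*,R)$, where

$$v_*=\int\frac{V(\tau;\theta_0(x))}{p(x)}\,dx,\qquad V(\tau;\theta)=\partial_\theta q^\top I(\theta)^{-1}\partial_\theta q.$$

Equality holds when the other constraints are loose enough to satisfy (19). The Cramér–Rao bound $V$ thus replaces the single-level variance $V_1=\tau(1-\tau)/f_\theta(q(\tau;\theta))^2$, although the family is unknown.

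**Theorem 8.** *For every $r$-parameter family as in Model III and every $\theta$, the ratio $V/V_1$ is at most one and tends to zero as $\tau\to0$ or $1$. Moreover,*

$$\int_0^1\frac{V(\tau;\theta)}{V_1(\tau;\theta)}\,d\tau\le\frac r{r+1},$$

*and the constant is sharp for every $r$.*

*Proof.* Reparametrize so that $I(\theta)=\mathrm{Id}$. As functions of the level, the scores $\varsigma_1,\dots,\varsigma_r$ are then orthonormal in $L^2(0,1)$ and have mean zero. By (17),

$$\frac V{V_1}=\sum_{j=1}^r\frac{\big(\int_0^\tau\varsigma_j\big)^2}{\tau(1-\tau)}.$$

Bessel's inequality for $\mathbb I_{(0,\tau)}-\tau$ bounds this by one. Also $(\int_0^\tau\varsigma_j)^2\le\tau\int_0^\tau\varsigma_j^2=o(\tau)$, and similarly near one.

For the integral we use the expansion of Anderson and Darling (1952). Let $L_k$, $k\ge1$, be the orthonormal Legendre polynomials on $(0,1)$. Their differential equation gives

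$$\int_0^uL_k=-\frac{u(1-u)L_k'(u)}{k(k+1)}.$$

These primitives are orthogonal for the weight $1/\{u(1-u)\}$, with squared norms $1/\{k(k+1)\}$. Hence

$$\int_0^1\frac V{V_1}\,d\tau=\sum_{k\ge1}\frac{m_k}{k(k+1)},\qquad m_k=\sum_{j=1}^r\Big(\int\varsigma_jL_k\Big)^2.$$

We have $0\le m_k\le1$ and $\sum_km_k=r$. The sum is therefore at most $\sum_{k\le r}1/\{k(k+1)\}=r/(r+1)$. Equality holds at $\theta=0$ for densities proportional to $\exp\{\sum_{k\le r}\theta_kL_k(y)\}$ on $(0,1)$. □

In the model $y=g(x)+h(x)\epsilon$, the ratio $V/V_1$ does not depend on $x$ and equals $v_*/v_1$. This is the ratio of the sample sizes that give the same risk bound. Averaged over targets, combination on fine grids thus needs at most **two thirds of the sample**, for every smooth error law with finite location and scale information. For logistic errors the average is $\tfrac12+(\pi^2-6)/\{2(\pi^2+3)\}\approx0.650$, so the bound is nearly attained within location-scale models.

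## 6 Conclusion

Weighted combinations of quantile fits attain the exact minimax constant for a target quantile in nonlinear heteroscedastic models, provided that the weights vary with location and frequency. The weights can be learned at no first-order cost. Condition (19) decides whether they improve on a single level.

The results are asymptotic. They assume periodic curves and integer smoothness $s>3d/2$, and the band and cube sizes were chosen for the proofs. Model III also requires finite Fisher information, although Models I and II do not. Boundary corrections, lower smoothness and finite-sample tuning remain to be studied.

## 7 Appendix

We construct the preliminary estimates in (6). Let $\kappa$ be a compactly supported Lipschitz kernel that integrates to one and has vanishing moments of orders $1,\dots,d-1$. Let $\kappa_n$ be its periodic rescaling to bandwidth $n^{-1/(3d)}$. With $n_1=\lceil n/\log n\rceil$, define

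$$\check\Gamma(x,y)=\frac1{n_1}\sum_{i\le n_1}\kappa_n(x-x_i)\,\mathbb I(y_i\le y),\qquad\check p(x)=\check\Gamma(x,\infty),$$

$$\check Q_k(x)=\inf\{y:\check\Gamma(x,y)\ge\tau_k\check p(x)\},\qquad\check\lambda_k(x)=\frac{\check\Gamma(x,\check Q_k+n^{-1/9})-\check\Gamma(x,\check Q_k-n^{-1/9})}{2n^{-1/9}}.$$

Each summand of $\check\Gamma$ has size and variance $O(n^{1/3})$. Its positive and negative parts are Lipschitz in $x$ and monotone in $y$. The class of summands is therefore covered by polynomially many brackets of $L^1$ width $1/n$. Bernstein's inequality and a union bound give

$$\sup_{x,y}|\check\Gamma-\mathbb E\check\Gamma|\le Cn^{-1/3}\log n$$

with probability $1-O(n^{-3})$.

By (A1) and (A2), $\mathbb E\check\Gamma-pF=o(1)$ uniformly. By Taylor's formula, this bias is $O(n^{-1/3})$ at $y=\infty$ and within $1/(2C_0)$ of each $Q_{\tau_k}(x)$. Since $pf$ is bounded below on the strip, the first bound in (6) follows.

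The central difference has approximation error $O(n^{-2/9})$ by (A3), and estimation error $O(n^{1/9}n^{-1/3}\log n)$. This gives the second bound. □

## References

Anderson TW, Darling DA (1952) Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. The Annals of Mathematical Statistics 23:193–212

Chaudhuri P (1991) Nonparametric estimates of regression quantiles and their local Bahadur representation. The Annals of Statistics 19:760–777

Chen K, Lin Y, Wang Z, et al (2017) Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599

Dümbgen L, Kolesnyk P, Wilke RA (2017) Bi-log-concave distribution functions. Journal of Statistical Planning and Inference 184:1–17

Efromovich S (1996) On nonparametric regression for iid observations in a general setting. The Annals of Statistics 24(3)

Efromovich S, Pinsker M (1996) Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. Statistica Sinica 6:925–942

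Efron B, Morris C (1972) Empirical Bayes on vector observations: an extension of Stein's method. Biometrika 59:335–347

Falk M (1984) Relative deficiency of kernel type estimators of quantiles. The Annals of Statistics 12:261–268

Fernandes M, Guerre E, Horta E (2021) Smoothing quantile regressions. Journal of Business & Economic Statistics 39:338–357

Gassiat E, Stoltz G (2024) The van Trees inequality in the spirit of Hájek and Le Cam. Statistical Science 39(4)

Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1:59–79

Golubev GK (1991) LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. Theory of Probability and Its Applications 36:152–157

Kai B, Li R, Zou H (2010) Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. Journal of the Royal Statistical Society: Series B 72:49–69

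Kaplan DM, Sun Y (2017) Smoothed estimating equations for instrumental variables quantile regression. Econometric Theory 33:105–157

Kim S, Jung Y. Enhancing quantile estimation via quantile combination under heteroscedasticity. Manuscript, Korea University

Matsuda T (2024) Adapting to general quadratic loss via singular value shrinkage. IEEE Transactions on Information Theory 70

Pinsker MS (1980) Optimal filtering of square-integrable signals in Gaussian noise. Problems of Information Transmission 16:120–133

Talagrand M (1996a) New concentration inequalities in product spaces. Inventiones Mathematicae 126:505–563

Talagrand M (1996b) A new look at independence. The Annals of Probability 24:1–34

Young EH, Shah RD, Samworth RJ (2026) Outrigger local polynomial regression. arXiv:2603.11282

Zhao B, Yang Y (2023) Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399

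Zhao Z, Xiao Z (2014) Efficient regressions via optimally combining quantile information. Econometric Theory 30:1272–1314

Zou H, Yuan M (2008) Composite quantile regression and the oracle model selection theory. The Annals of Statistics 36:1108–1126
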